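# Near-Parametric Finite-Particle Rates for Regularized Stein Variational Gradient Descent in True Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the finite-particle theory of regularized Stein variational gradient descent (R-SVGD) developed by He, Balasubramanian, Banerjee and Ghosal (2026). Under a subset of their assumptions, we improve their rate for the regularized Stein Fisher information from $N^{-2/3}$ to $N^{-1}$ at every fixed regularization level, and show that this exponent is optimal for their class of kernels. Their bounds in the true Fisher information concern time averages and assume a source condition on the unknown law of the particles. We prove a last-iterate bound with no assumption on the trajectory. For smooth log-Lipschitz perturbations of a Gaussian, sufficiently smooth Matérn kernels and an explicit initialization, the law of a particle has Fisher information $O(N^{-1+\varepsilon})$ after time $O(\log N)$, or after $O(N\log N)$ iterations of the algorithm.

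## 1 Introduction

We study deterministic particle methods for sampling from a density $\pi\propto e^{-V}$ on $\mathbb R^d$. These methods imitate the Wasserstein gradient flow (WGF) of $\mathsf{KL}(\cdot|\pi)$, which has velocity $-\nabla\log(\rho/\pi)$ and dissipates the Fisher information $I(\rho|\pi)=\int|\nabla\log(\rho/\pi)|^2d\rho$. With the Stein operator $\mathcal Sf=\nabla V\cdot f-\operatorname{div}f$,
$$I(\rho|\pi)=\sup_{f\in C_c^\infty(\mathbb R^d;\mathbb R^d)}\int(2\mathcal Sf-|f|^2)\,d\rho .\tag{1}$$

Stein variational gradient descent (SVGD; Liu and Wang, 2016) restricts the velocity to a reproducing kernel Hilbert space $\mathcal H=\mathcal H_k^d$. The regularized flow (R-SVGF) of He et al. (2024) interpolates between SVGD and the WGF. For $\nu\in(0,1]$, its velocity is $-u_\rho$, where $u_\rho$ attains the maximum in
$$I_{\nu,\rm Stein}(\rho|\pi)=\max_{f\in\mathcal H}\Big\{\int\big(2\mathcal Sf-(1-\nu)|f|^2\big)d\rho-\nu\|f\|_{\mathcal H}^2\Big\}.\tag{2}$$
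At $\nu=1$ this is the squared kernel Stein discrepancy (KSD). Both (1) and (2) are convex in $\rho$, and (1) is weakly lower semicontinuous.

For SVGD with $N$ particles, Shi and Mackey (2023) proved the first rate. Banerjee et al. (2025) obtained $N^{-1}$ for the time-averaged $\mathrm{KSD}^2$, and Liu et al. (2027) weakened their discrete-time assumptions. The closest work to ours is He et al. (2026). They prove the rate $N^{-2/3}$ for $I_{\nu,\rm Stein}$ at fixed $\nu<1$. They then pass to $I$ under a *trajectory condition*: at all times, the relative score of the one-particle law must satisfy a source condition strong enough to give $I\le2(1-\nu)I_{\nu,\rm Stein}$. They leave open its verification on the growing horizons that their rates require.

**Table 1.** Finite-particle rates. The last two rows are for targets with Gaussian tails.

| Work | Method | Metric | Trajectory condition | Rate |
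|---|---|---|---|---|
| Banerjee et al. (2025), Liu et al. (2027) | SVGD | $\mathrm{KSD}^2$, averaged | no | $N^{-1}$ |
| He et al. (2026), Thm. 1 | R-SVGF | $I_{\nu,\rm Stein}$, averaged | no | $N^{-2/3}$ |
| **Corollary 1** | R-SVGF | $I_{\nu,\rm Stein}$, averaged | no | $N^{-1}$ |
| He et al. (2026), Thms. 3, 4 | R-SVGF | $I$, $W_1^2$, averaged | yes | $N^{-2/3}$ at time $N^{2/3}$ |
| He et al. (2026), Cor. 2 | R-SVGD | $I$, $W_1^2$, averaged | yes | at best $N^{-1/2}$, in $N^2$ steps |
| **Corollary 2** | both | $I$, $\mathsf{KL}$, $W_2^2$, last iterate | no | $N^{-1+2\varepsilon}$ at time $O(\log N)$, in $O(N\log N)$ steps |

Our first result improves the main theorem of He et al. (2026) in its full generality. Our second replaces their trajectory condition by explicit assumptions on the target, kernel and initialization. To our knowledge, it is the first finite-particle guarantee for SVGD or R-SVGD in the true Fisher information that assumes nothing about the evolving particle law.

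### 1.1 R-SVGD Algorithm

The maximizer $u=u_\rho$ in (2) is characterized by
$$\nu\langle u,f\rangle_{\mathcal H}+(1-\nu)\int u\cdot f\,d\rho=\int\mathcal Sf\,d\rho\qquad(f\in\mathcal H),\tag{3}$$
and $I_{\nu,\rm Stein}(\rho|\pi)=\int\mathcal Su\,d\rho=(1-\nu)\|u\|_{L^2(\rho)}^2+\nu\|u\|_{\mathcal H}^2$. For $\rho^N=\frac1N\sum_i\delta_{x^i}$, let $K$ be the Gram matrix and $M=(\frac{1-\nu}NK+\nu I_N)^{-1}$. Then
$$u(x^i)=\frac1N\sum_{j,l}M_{ij}\big(k(x^j,x^l)\nabla V(x^l)-\nabla_2k(x^j,x^l)\big).\tag{4}$$
The finite-particle R-SVGF, and R-SVGD with step size $h$, are
$$\dot x^i(t)=-u_{\rho^N(t)}(x^i(t)),\qquad X^i_{n+1}=X^i_n-h\,u_{\rho_n^N}(X_n^i),$$
where $\rho^N(t)$ and $\rho^N_n$ are the empirical measures. Only the initial configuration is random; its law is $p_0^N$. We write $\mu^N(t)=\mathbb E\rho^N(t)$ and $\mu_n^N=\mathbb E\rho_n^N$.

### 1.2 Main challenges

The Fisher information detects arbitrarily fine oscillations, and the dynamics have no noise to remove them. We must therefore control two derivatives of a particle's final position with respect to its initial position. A direct Grönwall estimate is exponential in a power of $1/\nu$, while we want $\nu$ close to $1/N$.

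We handle this in two steps. First, an entropy comparison with the WGF bounds the velocity in $\mathcal H$, in mean square over time, by a power of $\log(1/\nu)$. We truncate the initial law near the density level $\nu$, so that the region where this comparison gives little information is a thin shell. Taylor expansion across the shell then shows that the transport map is uniformly bi-Lipschitz. Second, we find an energy that the linearized particle system dissipates. It shows that the influence of one particle on the transport map is at most $1/(N\nu)$, up to logarithms.

## 2 Convergence of Finite-Particle R-SVGF

We use the first two assumptions of He et al. (2026). Their third, a bound on the diagonal self-interaction, is not needed.

**Assumption 1.** The kernel $k\in C^2$ is symmetric and positive semi-definite. It is bounded by $B$, as are its partial derivatives of order at most two.

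**Assumption 2.** $V\in C^2$ and $\|\nabla^2V\|_{\rm op}\le C_V$.

Put $\vartheta=1$ if $k$ is translation invariant, and $\vartheta=1+\sqrt{B/\nu}$ otherwise. Let $p^N(t)$ be the joint law of the particles, $H(t)=\mathsf{KL}(p^N(t)|\pi^{\otimes N})/N$, and $\rho^N_{av,T}=\frac1T\int_0^T\rho^N(t)\,dt$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $H(0)<\infty$, and put $\eta=B/(N\nu)$. For all $N\ge1$, $\nu\in(0,1]$ and $T>0$,*
$$\mathbb E\,I_{\nu,\rm Stein}(\rho^N_{av,T}|\pi)\le\frac1T\int_0^T\mathbb E\,I_{\nu,\rm Stein}(\rho^N(t)|\pi)\,dt\le\mathcal E_T,\qquad H(T)\le\frac T2\,\mathcal E_T,\tag{5}$$
*where*
$$\mathcal E_T=\frac{4H(0)}T+4\eta d\big(C_V+2\sqrt{C_V}+\vartheta\big)+2\eta^2d\Big(1+\frac B\nu\Big)+8\eta^2dC_VT .$$

**Corollary 1.** *With $T=N\nu$, and up to a constant depending only on $B$ and $C_V$,*
$$\mathbb E\,I_{\nu,\rm Stein}(\rho^N_{av,T}|\pi)\lesssim\frac{H(0)+d\vartheta}{N\nu}+\frac d{N^2\nu^3}.$$

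**Remark 1 (Comparison).** The constant $\beta_2$ in Theorem 1 of He et al. (2026) is of order $\nu^{-3}$, so their bound contains a term of order $(1-\nu)T^2/(\nu^7N^2)$. For $\nu\le1/2$, optimizing over $T$ leaves a term of order $\nu^{-7/3}N^{-2/3}$, which vanishes only if $\nu\gg N^{-2/7}$. They reach $N^{-1}$ by taking $\nu=1-1/N$. Corollary 1 gives $N^{-1}$ at every fixed $\nu$, and its bound vanishes whenever $\nu\gg N^{-2/3}$.

The exponent $1$ for the time integral in (5) cannot be improved under these assumptions. This follows by letting $s\downarrow3/2$ in the next statement.

**Proposition 1.** *Let $d=1$, $V=x^2/2$ and $s\in(3/2,2)$. Let $k$ be a Matérn kernel with $\mathcal H_k=H^s(\mathbb R)$; it satisfies Assumption 1. Every measure $\rho^N$ supported on $N$ points obeys $I_{\nu,\rm Stein}(\rho^N|\pi)\ge c\,N^{-2(s-1)}$, where $c>0$ depends only on $k$.*

## 3 Convergence of R-SVGD in Fisher Information and Wasserstein Distance

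Fix $\varepsilon\in(0,1)$ and put $m=\lceil24(d+3)/\varepsilon\rceil$.

**Assumption 3.** $V(x)=|x|^2/2+U(x)$, where $U$ is smooth and each of its derivatives of order at least one is bounded.

No convexity or smallness of $U$ is required. After an affine change of variables, the assumption covers Bayesian logistic regression with a Gaussian prior and all finite Gaussian mixtures with a common covariance.

**Assumption 4.** For some integer $s$, there are continuous embeddings $H^s(\mathbb R^d)\subset\mathcal H_k\subset C_b^{m+2}(\mathbb R^d)$.

Every Matérn kernel with smoothness parameter greater than $m+2$ qualifies. The kernel does not depend on $N$.

We now describe the initialization, which does not depend on $U$. Fix a smooth $\beta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\gamma$ be the standard Gaussian density, and set
$$R=\sqrt{2\log(1/\nu)},\qquad\delta=R^{-1/2},\qquad\chi(y)=\beta\Big(\frac{|y|-R}\delta\Big),\qquad\rho_0\propto\chi^4\gamma .$$
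The *i.i.d. initialization* is $p_0^N=\rho_0^{\otimes N}$.

The *screened initialization* also rejects the rare samples whose smoothed histogram is atypical. Fix $\psi\in C_c^\infty(\mathbb R^d)$ such that $\sum_{z\in\mathbb Z^d}P(z)\psi(\cdot-z)=P$ for all polynomials $P$ of degree less than $m$. Such a function is obtained by gluing tensor-product Lagrange interpolants with a partition of unity made of integer translates. Put $r=\nu^{2/m}$ and $\psi_z=\psi((\cdot-z)/r)$. Let $\mathcal G$ be the set of $z\in r\mathbb Z^d$ for which the support of $\psi_z$ meets $\{|y|\le R+2\delta\}$. For $\underline y=(y^1,\dots,y^N)$, define
$$\zeta=\frac1N\sum_i\delta_{y^i},\qquad\xi_z=\frac{\int\psi_z\,d(\zeta-\rho_0)}{\sqrt{\nu^{1+\varepsilon}\gamma(z)}},\qquad\mathsf a(\underline y)=\prod_{z\in\mathcal G}\beta(|\xi_z|).$$
We draw $\underline y\sim\rho_0^{\otimes N}$ and accept it with probability $\mathsf a^2$, so that $p_0^N\propto\mathsf a^2\rho_0^{\otimes N}$. In the regime below, the rejection probability is at most $\exp(-\nu^{-1/m})$ by Lemma 2. Both initializations are exchangeable, so $\mu_n^N$ is the law of $X_n^1$.

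**Theorem 2.** *Let Assumptions 3 and 4 hold. There exist $\kappa>0$, depending only on $\|\nabla U\|_\infty$, and $C,\nu_0>0$, depending only on $d,U,k,\varepsilon,\beta,\psi$, with the following property. Let $\nu\le\nu_0$, and suppose that either*

*(i) the initialization is screened, $N\ge\nu^{-1-\varepsilon}$ and $h\le\nu^{1+\varepsilon}$; or*

*(ii) the initialization is i.i.d., $N\ge\nu^{-5/2-2\varepsilon}$ and $h\le\nu^2$.*

*Then, for every $n$ with $nh\le\log^2(1/\nu)$,*
$$I(\mu_n^N|\pi)\le Ce^{-2\kappa nh}+\nu^{1-\varepsilon}.\tag{6}$$
*The same bound holds for $\mu^N(t)$ in continuous time, with $t$ in place of $nh$.*

**Corollary 2.** *Let Assumptions 3 and 4 hold, let $N$ be large, and take $h=1/N$ and $n=\lceil N\log N/(2\kappa)\rceil$.*

*(1) With the screened initialization and $\nu=N^{-1/(1+\varepsilon)}$,*
$$I(\mu_n^N|\pi)+\mathsf{KL}(\mu_n^N|\pi)+W_2(\mu_n^N,\pi)^2\le CN^{-1+2\varepsilon}.$$
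*If also $d\ge3$ and $\varepsilon\le1/6$, then $\mathbb E\,W_1(\rho_n^N,\pi)\le CN^{-1/d}$.*

*(2) With the i.i.d. initialization and $\nu=N^{-1/(5/2+2\varepsilon)}$, the displayed sum is at most $CN^{-2/5+\varepsilon}$.*

The order $N^{-1/d}$ is the best that any measure on $N$ points can achieve.

**Remark 2 (Scope).** Theorem 2 does not verify the trajectory condition of He et al. (2026). It avoids that condition, for a narrower class of targets, kernels and initial laws. In particular, Assumption 4 excludes the Gaussian kernel. The exponents in (6) do not depend on $d$, but $m$, $C$ and $\nu_0$ do, and we have not tried to optimize them.

## A Additional Related Works

Balasubramanian et al. (2026) prove long-time propagation of chaos for SVGD, with logarithmic or slower rates for general kernels. Last-iterate rates are known for SVGD with added Langevin noise (Banerjee and Kim, 2026), and locally for the mean-field flow with Riesz kernels on the torus (Chizat et al., 2026).

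Several of our tools come from earlier work.

- Theorem 1 uses the joint-entropy method of Banerjee et al. (2025), which He et al. (2026) extended to R-SVGD.
- The sub-Gaussianity of $\nabla V$ under $\pi$ is due to Negrea (2022). Liu et al. (2027) bound $\mathbb E|\nabla V|$ by relative entropy for mean-field SVGD.
- Proposition 1 is the classical bump-function argument from quadrature theory.
- Han and Liu (2017) transport a smooth density by the map that the particles generate.
- Comparing a transported density with the Fokker–Planck solution in relative entropy follows Boffi and Vanden-Eijnden (2023).
- The gradient estimate in Lemma 3 is known (Conforti, 2023; Conforti and Eichinger, 2025; see also Fathi et al., 2024). We reproduce the controlled reflection coupling argument, which builds on Eberle (2016).
- Inequality (20) is a standard type of local sampling inequality (Wendland, 2005).

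## B Proofs for Section 2

**Proof of Theorem 1.** The first inequality in (5) is convexity.

By Assumption 2, $V(x-a)\le V(x)-a\cdot\nabla V(x)+C_V|a|^2/2$. Integrating $e^{-V(x-a)}$ gives $\int e^{a\cdot\nabla V}d\pi\le e^{C_V|a|^2/2}$. Averaging over $a\sim\mathcal N(0,I_d/(2C_V))$ gives $\int e^{|\nabla V|^2/(4C_V)}d\pi\le2^{d/2}$. Put $G(t)=\|\nabla V\|_{L^2(\rho^N(t))}$. The Donsker–Varadhan inequality on $\mathbb R^{dN}$ yields
$$\mathbb E\,G(t)^2\le4C_V(H(t)+d).\tag{7}$$

The vector field (4) is $C^1$ and bounded by a constant times $1+G$. The flow is therefore a global diffeomorphism, and $1+G(t)\le e^{ct}(1+G(0))$ for some deterministic $c$. Together with (7) at $t=0$, this makes all the quantities below integrable.

Write $\mathcal I(t)=I_{\nu,\rm Stein}(\rho^N(t)|\pi)$. Liouville's formula and $\mathcal I=\int\mathcal Su\,d\rho^N$ give
$$\frac d{dt}\log\frac{p^N(t)}{\pi^{\otimes N}}(\underline x(t))=-N\mathcal I(t)+C^*,\qquad C^*=\sum_{i,\alpha}\partial_{x^i_\alpha}u^\alpha_{\rho^N}(z)\Big|_{z=x^i},$$
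where the derivative is taken at fixed $z$. Put
$$A=\eta d(C_V+2\sqrt{C_V}+\vartheta)+\tfrac12\eta^2d(1+B/\nu),\qquad H^*=\sup_{[0,T]}H<\infty .$$
Lemma 1 below, (7) and Young's inequality give, for $t\le T$,
$$H(t)+\frac12\int_0^t\mathbb E\,\mathcal I\le H(0)+AT+2\eta T\sqrt{dC_VH^*}\le H(0)+AT+2\eta^2T^2dC_V+\frac{H^*}2 .$$
The right side equals $T\mathcal E_T/4+H^*/2$. Hence $H^*\le T\mathcal E_T/2$, and then $\int_0^T\mathbb E\,\mathcal I\le T\mathcal E_T$. ∎

**Lemma 1.** *For every configuration,*
$$C^*\le\frac B\nu\Big(d(C_V+\vartheta)+\sqrt d\,G+\sqrt{d(1+B/\nu)\,\mathcal I}\Big).$$

**Proof.** Put $w=\nabla V-(1-\nu)u$. Equation (3) reads
$$\nu u(z)=\frac1N\sum_j\big(k(z,x^j)w(x^j)-\nabla_2k(z,x^j)\big).$$
Differentiate its $\alpha$-th component in $x^i_\alpha$ at fixed $z$, evaluate at $z=x^1,\dots,x^N$, and solve the resulting linear system. This gives
$$C^*=\frac1N\sum_{i,j}M_{ij}\Big(k(x^j,x^i)\operatorname{div}w(x^i)+\nabla_2k(x^j,x^i)\cdot w(x^i)-\Delta_2k(x^j,x^i)\Big).$$
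We bound the three terms using $|\partial_\alpha f|\le\sqrt B\|f\|_{\mathcal H_k}$.

The matrix $MK/N$ is positive semi-definite with trace at most $B/\nu$. So the first term is at most $\frac B\nu\big(dC_V+\sqrt{dB}\|u\|_{\mathcal H}\big)$.

For the second term, let $f_i=\sum_jM_{ij}k(x^j,\cdot)$. Then $\frac1N\sum_i\|f_i\|^2_{\mathcal H_k}=\operatorname{tr}(MKM)/N\le B/\nu^2$. The term equals $\frac1N\sum_i\nabla f_i(x^i)\cdot w(x^i)$, so it is at most $\frac{B\sqrt d}\nu\big(G+(1-\nu)\|u\|_{L^2(\rho^N)}\big)$.

The third term is $\operatorname{tr}(MD)/N$, where $D_{ji}=-\Delta_2k(x^j,x^i)$ has entries bounded by $dB$. If $k$ is translation invariant, $D$ is the Gram matrix of the positive semi-definite kernel $\nabla_1\cdot\nabla_2k$, and the term is at most $dB/\nu$. In general, write $M=(I_N-P)/\nu$ with $P=(1-\nu)MK/N$. Since $0\preceq P\preceq I_N$, we have $\|P\|_F^2\le\operatorname{tr}P\le B/\nu$. The term is then at most $\frac{dB}\nu(1+\sqrt{B/\nu})$.

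Finally, Cauchy–Schwarz gives $(1-\nu)\|u\|_{L^2(\rho^N)}+\sqrt B\|u\|_{\mathcal H}\le\sqrt{(1+B/\nu)\mathcal I}$. ∎

**Proof of Proposition 1.** Divide $[0,1]$ into $2N$ equal intervals. At least $N$ of them have no particle in their interior. Let $F$ be a sum of rescaled copies of a fixed nonnegative smooth bump of height one, placed inside $N$ such intervals. Then $\pi(F)\ge c$, $\|F\|_{L^2}\le C$ and $\|F\|_{H^1}\le CN$. By interpolation, $\|F\|_{H^{s-1}}\le CN^{s-1}$.

The function $f(x)=e^{x^2/2}\int_x^\infty(F(t)-\pi(F))e^{-t^2/2}dt$ solves $\mathcal Sf=F-\pi(F)$. Outside $[0,1]$ it equals $\pm\pi(F)$ times the Mills ratio at $|x|$, which is square integrable together with all its derivatives. Hence $\|f\|_{H^s}\le CN^{s-1}$. Since $\int\mathcal Sf\,d\rho^N=-\pi(F)$, optimizing (2) over multiples of $f$ proves the claim. ∎

## C Proofs for Section 3

We fix notation, derive the main results from Lemmas 2–7, and then prove those lemmas in order.

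### C.1 Notations

Put $\lambda=\nu/(1-\nu)$. Multiply the velocity by $1-\nu$ and divide $h$ by $1-\nu$. This leaves the iterates unchanged, and it suffices to prove (6) with the new $h$. From now on
$$N\ge\nu^{-1-\varepsilon},\qquad h\le2\nu^{1+\varepsilon},\qquad nh\le R^4 .$$

The letter $C$ denotes a constant as in Theorem 2, and $L$ denotes any quantity of the form $CR^C$. Both may change from line to line. Since $\nu=e^{-R^2/2}$, every $L$ is negligible compared with $e^{c\sqrt R}$ for $c>0$, and the latter is negligible compared with any negative power of $\nu$. We use this freely, decreasing $\nu_0$ as needed. Set
$$\Lambda=\nu^{-\varepsilon/12}\ge r^{-d-3},\qquad\theta=\nu^{\varepsilon/4},\qquad\Omega=\{|y|\le R+3\delta\},\qquad\Gamma=\min\{1,\Lambda\sqrt{\lambda/\gamma}\}.$$
Since $R\delta=\sqrt R$,
$$\gamma\ge\nu e^{\sqrt R}/C\ \text{ for }|y|\le R-\delta,\qquad\gamma\le\nu\ \text{ for }|y|\ge R,\qquad\gamma\ge\nu e^{-3\sqrt R}/C\ \text{ on }\Omega.\tag{8}$$
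The Gaussian mass of $\{|y|\ge R+\delta\}$ is at most $L\nu e^{-\sqrt R}$. Therefore
$$\chi^4\gamma\le\rho_0\le(1+\lambda)\chi^4\gamma,\qquad\int|\nabla\log\chi|^p\,d\rho_0\le L\nu e^{-\sqrt R}\quad(1\le p\le4).\tag{9}$$

Call $\underline y$ *good* if $|y^i|\le R+2\delta$ for all $i$ and $|\xi_z|\le2$ for all $z\in\mathcal G$. The screened law is supported on good configurations.

For an initial configuration $\underline y$, let $u_l$ be the rescaled velocity field at step $l$, and define
$$\Phi_0=\mathrm{id},\qquad\Phi_{l+1}=(\mathrm{id}-hu_l)\circ\Phi_l,\qquad\rho_l=(\Phi_l)_\#\rho_0,\qquad\gamma_l=(\Phi_l)_\#\gamma .$$
Thus $X_l^i=\Phi_l(y^i)$. When $\Phi_l$ is a diffeomorphism, put $\hat g_l=\nabla\log(\gamma_l/\pi)$. We also write $|f|_j=\sum_{i\le j}|D^if|$ and
$$\|f\|_l^2=\int|f|^2d\rho_l+\lambda\|f\|_{\mathcal H}^2,\qquad[f]_l=\sup_\Omega|f|_2\circ\Phi_l,\qquad b_l=1+\|u_l\|_{\mathcal H}.$$
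Equation (3) becomes
$$\lambda\langle u_l,f\rangle_{\mathcal H}=\int F_l[f]\,d\zeta,\qquad F_l[f]=(\mathcal Sf-u_l\cdot f)\circ\Phi_l .\tag{10}$$

### C.2 Proofs of the main results

**Proof of Theorem 2.** *Case (i).* Let $J=\partial X_n^1/\partial y^1$ be the total derivative, which includes the dependence of $\Phi_n$ on $y^1$. At a good configuration, Lemmas 3, 4, 5 and 7 give, on $\Omega$,
$$|D\Phi_n|+|(D\Phi_n)^{-1}|\le C,\qquad|D^2\Phi_n|\le L,\qquad|\hat g_n\circ\Phi_n|\le Ce^{-\kappa nh}+L\Gamma,\tag{11}$$
and also
$$|J-D\Phi_n(y^1)|+|\nabla_{y^1}J-D^2\Phi_n(y^1)|\le L\nu^\varepsilon\,\Gamma(y^1).\tag{12}$$
In particular $|J^{-1}|\le C$ on the support of $p_0^N$. This density is smooth and compactly supported. For a test field $f$, integration by parts in $y^1$ gives
$$\mathbb E\,\mathcal Sf(X_n^1)=\mathbb E[f(X_n^1)\cdot\Xi],\qquad\Xi=\nabla V(X_n^1)+J^{-\top}\nabla_{y^1}\log p_0^N+\operatorname{div}_{y^1}J^{-\top},$$
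where the divergence is taken row by row. By (1), $I(\mu_n^N|\pi)\le\mathbb E|\Xi|^2$.

The same integration by parts, for the fixed map $\Phi_n$ and the density $\gamma$, gives
$$\hat g_n\circ\Phi_n=\nabla V\circ\Phi_n-(D\Phi_n)^{-\top}y+\operatorname{div}(D\Phi_n)^{-\top}.$$
Subtracting and using (11) and (12), we obtain
$$|\Xi|\le Ce^{-\kappa nh}+L\Gamma(y^1)+C|\nabla\log\chi(y^1)|+C|\nabla_{y^1}\log\mathsf a| .$$
By Lemma 2, $p_0^N\le2\mathsf a^2\rho_0^{\otimes N}$ and $\int|\nabla_{y^1}\mathsf a|^2d\rho_0^{\otimes N}\le\nu$. With (9) and (14), this yields
$$\mathbb E|\Xi|^2\le Ce^{-2\kappa nh}+L\Lambda^2\lambda\le Ce^{-2\kappa nh}+\nu^{1-\varepsilon/2}.$$

*Case (ii).* We first give crude bounds that hold for every configuration in the support of $\rho_0^{\otimes N}$. Write $|\underline x|_N^2=\frac1N\sum_i|x^i|^2$ and $\|f\|_*^2=\int|f|^2d\rho_l^N+\lambda\|f\|_{\mathcal H}^2$.

In (10), split $\mathcal Sf$ into $x\cdot f$ and $\nabla U\cdot f-\operatorname{div}f$. The second part is bounded by $C\|f\|_{\mathcal H}\le C\lambda^{-1/2}\|f\|_*$. Hence the vector $(u_l(X_l^i))_i$ equals $P\underline X_l$ plus a term of $|\cdot|_N$-norm at most $C\lambda^{-1/2}$. Here $P=(K+N\lambda I_N)^{-1}K$ satisfies $0\preceq P\preceq I_N$. It follows that $|\underline X_{l+1}|_N\le|\underline X_l|_N+Ch\lambda^{-1/2}$, so $|\underline X_l|_N\le L\lambda^{-1/2}$. Taking $f=u_l$ in (10) gives $\|u_l\|_*\le L\lambda^{-1/2}$, and thus $\|u_l\|_{\mathcal H}\le L/\lambda$.

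Let $u'$ be the derivative of the velocity field when the current positions move in a direction $\underline w$. Differentiating its equation and testing with $u'$ gives
$$\|u'\|_*^2=\frac1N\sum_iw^i\cdot\nabla(\mathcal Su'-u_l\cdot u')(X_l^i)\le L\lambda^{-3/2}|\underline w|_N\|u'\|_* .$$
So the $N$-particle vector field has a Jacobian of operator norm at most $L\lambda^{-3/2}\le1/(2h)$ along the trajectory. By (4), its second derivatives there are at most $N^C$. Consequently the map $\Theta:\underline y\mapsto\underline X_n$ satisfies
$$|(D\Theta)^{-1}|+|D^2\Theta|\le N^C\exp(L\lambda^{-3/2}).$$

Now split $\rho_0^{\otimes N}=\mathsf a^2\rho_0^{\otimes N}+(1-\mathsf a^2)\rho_0^{\otimes N}$. Treat the first part as in case (i). In the second, integrate by parts in all variables using $(D\Theta)^{-1}$. Under $\rho_0^{\otimes N}$ we get $\mathbb E\,\mathcal Sf(X_n^1)=\mathbb E[f(X_n^1)\cdot(\mathsf a^2\Xi+\Xi')]$, with $\Xi$ as in case (i) and
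$$|\Xi'|\le N^Ce^{L\lambda^{-3/2}}\,\mathbf 1_{\{\mathsf a<1\}}\Big(1+\sum_i|\nabla\log\chi(y^i)|\Big).$$
Here we used that $\nabla\mathsf a=0$ wherever $\mathsf a=1$. By Cauchy–Schwarz, (9) and Lemma 2,
$$\mathbb E|\Xi'|^2\le N^C\exp\big(L\lambda^{-3/2}-N\nu^{1+\varepsilon}/2\big)\le\nu,$$
because $N\nu^{1+\varepsilon}\ge\max\{\nu^{-3/2-\varepsilon},N^{1/2}\}$. This proves (6).

*Continuous time.* Fix $N$ and $\nu$, and let $h=t/n\to0$. The initial law does not depend on $h$, and the Euler iterates converge to the solution of the ODE. Thus $\mu_n^N\to\mu^N(t)$ weakly, and the bound passes to the limit by lower semicontinuity. ∎

**Proof of Corollary 2.** The bounds on $I$ follow from (6), since $\frac{1-\varepsilon}{1+\varepsilon}\ge1-2\varepsilon$ and $\frac{1-\varepsilon}{5/2+2\varepsilon}\ge\frac25-\varepsilon$. A log-Lipschitz perturbation of a Gaussian satisfies the log-Sobolev inequality $\mathsf{KL}\le CI$ (Aida and Shigekawa, 1994). That inequality implies $W_2^2\le C\,\mathsf{KL}$ (Otto and Villani, 2000).

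For the empirical measure, (11) shows that $\Phi_n$ is $C$-Lipschitz on $\Omega$, so $W_1(\rho_n^N,\rho_n)\le CW_1(\zeta,\rho_0)$. For $d\ge3$, an i.i.d. sample from a law with bounded fourth moment has expected $W_1$ error at most $CN^{-1/d}$ (Fournier and Guillin, 2015, Theorem 1). Screening at most doubles this expectation. Finally, (9), (11) and (14) give
$$I(\rho_n|\pi)\le C\int\big(|\hat g_n\circ\Phi_n|^2+|\nabla\log\chi|^2\big)d\rho_0\le CN^{-1+2\varepsilon}.$$
Hence $W_1(\rho_n,\pi)\le CN^{-1/2+\varepsilon}\le CN^{-1/d}$. ∎

### C.3 The initial sample and the Wasserstein gradient flow

**Lemma 2.** *We have $\rho_0^{\otimes N}(\mathsf a<1)\le\exp(-N\nu^{1+\varepsilon}r^{-1/2})$, and $|\nabla_{y^i}\mathsf a|\le C/r$. For a good configuration and $F\in C^m(\Omega)$,*
$$\Big|\int F\,d(\zeta-\rho_0)\Big|\le L\Lambda\nu^{(1+\varepsilon)/2}\sup_\Omega\sqrt\gamma\,|F|+C\nu^2\|F\|_{C^m(\Omega)},\tag{13}$$
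$$\int\Gamma^2\,d\zeta+\int\Gamma^2\,d\rho_0\le L\Lambda^2\lambda.\tag{14}$$

**Proof.** Since $r$ is a power of $\nu$, we have $\mathcal G\subset\Omega$ and $|\mathcal G|\le Lr^{-d}$. Under $\rho_0$, the function $\psi_z$ is bounded and has variance at most $Cr^d\gamma(z)$. Bernstein's inequality gives
$$\mathbb P(|\xi_z|>1)\le2\exp\Big(-\frac{N\nu^{1+\varepsilon}}C\min\Big\{r^{-d},\sqrt{\gamma(z)\nu^{-1-\varepsilon}}\Big\}\Big).$$
By (8) the minimum is at least $1/r$, and a union bound proves the first claim. The denominator of $\xi_z$ is at least $\nu^{1+\varepsilon}\ge1/N$, and each point lies in the support of at most $C$ of the $\psi_z$. This gives the gradient bound.

By Taylor's formula and polynomial reproduction,
$$\Big|F-\sum_{z\in\mathcal G}F(z)\psi_z\Big|\le Cr^m\|F\|_{C^m(\Omega)}\quad\text{on }\{|y|\le R+2\delta\}.$$
Since $r^m=\nu^2$ and $|\xi_z|\le2$, (13) follows. For $F=1/\gamma$, the right side of (13) is at most $1$ by (8), and $\int\gamma^{-1}d\rho_0\le CR^d$. This proves (14). ∎

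Let $P_t$ be the semigroup generated by $\Delta-\nabla V\cdot\nabla$. Put $\varphi_t=\log P_t(\gamma/\pi)$ and $g_t=\nabla\varphi_t$. The probability density $\pi e^{\varphi_t}$ is the WGF started at $\gamma$, and
$$\partial_t\varphi=-\mathcal Sg+|g|^2,\qquad\varphi_0=U+\text{const}.\tag{15}$$

**Lemma 3.** *There is $\kappa>0$, depending only on $\|\nabla U\|_\infty$, such that $\|g_t\|_{C_b^j}\le C_je^{-\kappa t}$ for all $j\ge0$ and $t\ge0$.*

**Proof.** On bounded time intervals, the derivatives of the Langevin diffusion with respect to its starting point have deterministic bounds. Since $|D^je^U|\le C_je^U$, it follows that $|D^jP_te^U|\le C_{j,t}P_te^U$. Thus every $\|g_t\|_{C_b^j}$ is locally bounded in $t$.

Fix $t$. Let $X_s$ and $Y_s$ start at $x$ and $y$, with diffusion coefficient $\sqrt2$ and respective drifts
$$2g_{t-s}(X_s)-\nabla V(X_s),\qquad 2g_{t-s}(X_s)-\nabla V(Y_s).$$
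Couple their noises by reflection until they meet, and keep the processes equal afterwards. By (15) and Itô's formula, $\varphi_{t-s}(X_s)-\varphi_{t-s}(Y_s)$ has drift $|g_{t-s}(X_s)-g_{t-s}(Y_s)|^2\ge0$. With $\ell=1+\|\nabla U\|_\infty$, this gives
$$\varphi_t(x)-\varphi_t(y)\le\ell\,\mathbb E|X_t-Y_t| .$$
Before they meet, $\varrho=|X-Y|$ has drift at most $2\ell-\varrho$ and quadratic variation $8\,ds$. Let $\omega(\varrho)=\varrho+A(1-e^{-\ell\varrho})$. For $A\ge2$ large enough in terms of $\ell$, and $\kappa=1/A$,
$$4\omega''+(2\ell-\varrho)\omega'\le2\ell-\varrho-2A\ell^2e^{-\ell\varrho}\le-1-\varrho/2\le-\kappa\omega .$$
Hence $\mathbb E|X_t-Y_t|\le(1+A\ell)e^{-\kappa t}|x-y|$, which proves the case $j=0$.

Let $Q_t$ be the Ornstein–Uhlenbeck semigroup. Duhamel's formula for (15) gives
$$g_{t+1}=e^{-1}Q_1g_t+\int_0^1\nabla Q_{1-s}\big[(g_{t+s}-\nabla U)\cdot g_{t+s}\big]ds .$$
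By Mehler's formula, $Q_1$ maps $C_b$ into every $C_b^a$, and $\|\nabla Q_\tau F\|_{C_b^{a+1/2}}\le C_a\tau^{-3/4}\|F\|_{C_b^a}$ for $\tau\le1$. Induction over $a=0,\frac12,1,\dots$ completes the proof. ∎

### C.4 Tracking the Wasserstein gradient flow

From here on, $\underline y$ is a fixed good configuration and all estimates are deterministic. Put $\tilde g_l=\beta(|\cdot|/(2R))\,g_{lh}$ and $v_l=u_l-\tilde g_l$. By Lemma 3 and Assumption 4,
$$\|\tilde g_l\|_{C_b^2}\le Ce^{-\kappa lh},\qquad\|\tilde g_l\|_{\mathcal H}^2\le CR^d,\qquad\lambda b_l^2\le C(\|v_l\|_l^2+\lambda R^d).\tag{16}$$
We shall prove the following property by induction on $n$:
$$\sum_{l<n}h\|v_l\|_l^2\le\lambda R^{d+5},\qquad\sum_{l<n}h[v_l]_l\le1.\tag{$\mathrm P_n$}$$

**Lemma 4.** *Suppose that $nh\le R^4$ and $(\mathrm P_n)$ holds. Then $\sum_{l<n}hb_l^2\le L$. For each $l\le n$, we have $hb_l\le\theta$, the map $\Phi_l$ is a diffeomorphism of $\mathbb R^d$, and*
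$$\sup_\Omega\big(|\Phi_l-\mathrm{id}|+|D\Phi_l|+|(D\Phi_l)^{-1}|\big)\le C,\qquad\|\Phi_l\|_{C^{m+1}(\Omega)}\le L .$$
*Moreover, for $f\in\mathcal H$, $G\in C^m(\Omega)$ and $|\alpha|\le2$,*
$$|f|_2\circ\Phi_l\le C\Gamma\lambda^{-1/2}\|f\|_l\quad\text{on }\Omega,\tag{17}$$
$$[f]_l\le R^{-d-20}\lambda^{-1/2}\|f\|_l,\tag{18}$$
$$\Big|\int G\,(\partial^\alpha f)\circ\Phi_l\,d(\zeta-\rho_0)\Big|\le L\nu^{\varepsilon/3}\sqrt\lambda\,\|G\|_{C^m(\Omega)}\|f\|_l.\tag{19}$$

**Proof.** The bound on $\sum hb_l^2$ follows from (16). For $j<n$ it gives $hb_j\le\sqrt{Lh}$, so $\mathrm{id}-hu_j$ is a diffeomorphism.

By (16) and $(\mathrm P_n)$, $\sum_{j<n}h[u_j]_j\le C$. This bounds $\Phi_l-\mathrm{id}$, $D\Phi_l$ and $(D\Phi_l)^{-1}$ on $\Omega$. For $2\le i\le m+1$, the chain rule gives
$$|D^i\Phi_{j+1}|\le(1+Ch[u_j]_j)|D^i\Phi_j|+Chb_j\Big(1+\max_{1\le i'<i}|D^{i'}\Phi_j|\Big)^i .$$
Induction on $i$ then gives the $C^{m+1}$ bound. In particular $\Phi_l(\Omega)\subset\{|x|<2R\}$. Taking $f=u_l$ in (10) gives $\lambda\|u_l\|_{\mathcal H}\le CR$. Hence $hb_l\le CR\nu^\varepsilon\le\theta$, including for $l=n$.

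Suppose that $\varrho\le1$, that the ball $\mathbb B(y',\varrho)$ lies in $\Omega$, and that $y\in\Omega$ satisfies $|y-y'|\le5\varrho$. We claim that
$$|f|_2(\Phi_l(y))\le C\Big(\varrho^{-2-d/2}\big(\inf_{\mathbb B(y',\varrho)}\rho_0\big)^{-1/2}+\varrho^{m-2}\lambda^{-1/2}\Big)\|f\|_l.\tag{20}$$
Indeed, $\Phi_l(\mathbb B(y',\varrho))$ contains a ball $\mathbb B'$ of radius $\varrho/C$ within distance $C\varrho$ of $\Phi_l(y)$. On $\mathbb B'$ we have $\rho_l\ge\inf_{\mathbb B(y',\varrho)}\rho_0/C$. The Taylor polynomial of $f$ at $\Phi_l(y)$ of degree $m-1$ differs from $f$ on $\mathbb B'$ by at most $C\varrho^m\|f\|_{\mathcal H}$. Rescaling by $\varrho$ and using the equivalence of norms on polynomials of degree less than $m$ gives (20).

For (17), the bound $|f|_2\le C\lambda^{-1/2}\|f\|_l$ holds everywhere. By (8) it settles the case $|y|\ge R$, where $\Gamma=1$. If $|y|<R$, use also (20) with $y'=y$ and $\varrho=r$, noting that $\rho_0\ge\gamma(y)/C$ on that ball.

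For (18), take $\varrho=\delta$ and choose $y'$ with $|y'|\le R-2\delta$. By (8), the factor in (20) is at most $C(Le^{-\sqrt R/2}+R^{-(m-2)/2})\lambda^{-1/2}$. This suffices because $(m-2)/2>d+20$.

For (19), apply (13) to $F=G\,(\partial^\alpha f)\circ\Phi_l$. By (17), $\sqrt\gamma|F|\le C\Lambda\|G\|_\infty\|f\|_l$. Also $\|F\|_{C^m}\le L\lambda^{-1/2}\|G\|_{C^m}\|f\|_l$, and $\Lambda^2\nu^{\varepsilon/2}=\nu^{\varepsilon/3}$. ∎

**Lemma 5.** *Property $(\mathrm P_n)$ holds whenever $nh\le R^4$. Moreover,*
$$\sum_{l<n}h\sup_\Omega|(\hat g_l-u_l)\circ\Phi_l|^2\le1,\qquad|(\hat g_n-g_{nh})\circ\Phi_n|\le L\Gamma\quad\text{on }\Omega.\tag{21}$$

**Proof.** Property $(\mathrm P_0)$ is trivial. Assume $(\mathrm P_n)$ and $(n+1)h\le R^4$. By Lemma 4, $hb_n\le\theta$, so $\Phi_{n+1}$ is also a diffeomorphism. Define
$$e_l=\Big(\log\frac{\gamma_l}\pi-\varphi_{lh}\Big)\circ\Phi_l,\qquad\text{so that }e_0=0 .$$
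For $l\le n$ and $x=\Phi_l(y)$, the change of variables formula gives
$$(e_{l+1}-e_l)(y)=-\log\det(I_d-h\nabla u_l(x))+(V-\varphi_{(l+1)h})(x-hu_l(x))-(V-\varphi_{lh})(x).$$
By (15) and Lemma 3, $\partial_t\varphi$ and its spatial derivatives are $O(1+|x|)$, while $\partial_t^2\varphi$ and its spatial derivatives are $O(1+|x|^2)$. Expand in $h$, use (15), and recall that $\tilde g_l=g_{lh}$ near $\Phi_l(\Omega)$. The result is
$$e_{l+1}-e_l=-h(\mathcal Sv_l-g_{lh}\cdot v_l)\circ\Phi_l+O(h^2R^2b_l^2)\quad\text{in }C^1(\Omega).\tag{22}$$

The expression multiplying $-h$ equals $F_l[v_l]+|v_l|^2\circ\Phi_l$. By (10) and (19),
$$\int F_l[v_l]\,d\rho_0\ge\lambda\langle u_l,v_l\rangle_{\mathcal H}-\theta\sqrt\lambda\,b_l\|v_l\|_l .$$
By (16), $\lambda\langle u_l,v_l\rangle_{\mathcal H}\ge\frac\lambda2\|v_l\|_{\mathcal H}^2-C\lambda R^d$. Also by (16), both $\theta\sqrt\lambda\,b_l\|v_l\|_l$ and $hR^2b_l^2$ are at most $C\theta(\|v_l\|_l^2+\lambda R^d)$. Therefore
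$$\int(e_{l+1}-e_l)\,d\rho_0\le-\frac h4\|v_l\|_l^2+Ch\lambda R^d .$$
On the other hand, (9) gives
$$0\le\mathsf{KL}(\rho_{n+1}|\pi e^{\varphi_{(n+1)h}})=\mathsf{KL}(\rho_0|\gamma)+\int e_{n+1}\,d\rho_0\le\lambda+\int e_{n+1}\,d\rho_0 .$$
Summing over $l$ yields $\sum_{l\le n}h\|v_l\|_l^2\le C\lambda R^{d+4}\le\lambda R^{d+5}$. Then (18) and Cauchy–Schwarz give
$$\sum_{l\le n}h[v_l]_l^2\le R^{-30},\qquad\sum_{l\le n}h[v_l]_l\le R^{-13}.\tag{23}$$
This proves $(\mathrm P_{n+1})$.

Finally, $\nabla e_l=(D\Phi_l)^\top(\hat g_l-g_{lh})\circ\Phi_l$. Differentiating (22) and summing gives, on $\Omega$,
$$|(\hat g_l-g_{lh})\circ\Phi_l|\le CR\sum_{j<l}h\,|v_j|_2\circ\Phi_j+Lh .$$
By (23) the right side is at most $R^{-11}$. Together with the first bound in (23), this proves the first part of (21). By (17), $(\mathrm P_n)$ and $h\le\Gamma$, the right side is also at most $L\Gamma$. ∎

### C.5 The influence of a single particle

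Fix $n$ with $nh\le R^4$. For $w=(w_0,\dots,w_{n-1})\in\mathcal H^n$, define
$$Z_l[w]=-\sum_{j<l}h\,(D\Phi_{j+1})^{-1}\,w_j\circ\Phi_j .$$
Since $D\Phi_{j+1}=(I_d-h\nabla u_j\circ\Phi_j)D\Phi_j$, the field $D\Phi_l\,Z_l[w]$ is the first variation of $\Phi_l$ when each $u_j$ is varied by $w_j$. The next lemma is a stability estimate for the linearization of (10), with a constant independent of $\nu$.

**Lemma 6.** *Suppose that, for all $l<n$ and $f\in\mathcal H$,*
$$\Big|\lambda\langle w_l,f\rangle_{\mathcal H}+\int w_l\cdot f\,d\rho_l^N-\int Z_l[w]\cdot\nabla F_l[f]\,d\zeta\Big|\le\sigma_l\|f\|_l.\tag{24}$$
*Then $\sum_{l<n}h\|w_l\|_l^2\le C\sum_{l<n}h\sigma_l^2$.*

**Proof.** Write $E^2=\sum_{l<n}h\|w_l\|_l^2$, $Z_l=Z_l[w]$ and $F=F_l[w_l]$. Let $\mathcal S_\gamma Z=y\cdot Z-\operatorname{div}Z$ and $\phi_l=\mathcal S_\gamma Z_l$. Our energy is $\|\phi_l\|^2$. Norms and inner products without a subscript are those of $L^2(\rho_0)$.

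Take $f=w_l$ in (24). We first replace $\zeta$ by $\rho_0$. By Lemma 4, $\|Z_l\|_{C^m(\Omega)}\le L\lambda^{-1/2}E$. So $Z_l\cdot\nabla F$ is a sum of terms of the form in (19), with $f=w_l$ and $\|G\|_{C^m}\le Lb_l\lambda^{-1/2}E$. The function $|w_l|^2\circ\Phi_l$ has the same form, with $\|G\|_{C^m}\le L\lambda^{-1/2}\|w_l\|_l$. The replacement therefore costs at most $\theta b_lE\|w_l\|_l+\theta\|w_l\|_l^2$.

Next, integration by parts gives
$$\int Z_l\cdot\nabla F\,d\rho_0=\langle\phi_l,F\rangle-4\int F\,Z_l\cdot\nabla\log\chi\,d\rho_0 .$$
Since $|F|\le Lb_l\lambda^{-1/2}\|w_l\|_l$, (9) bounds the last term by $Le^{-\sqrt R}b_lE\|w_l\|_l$. Thus
$$(1-\theta)\|w_l\|_l^2\le\langle\phi_l,F\rangle+\tilde\sigma_l\|w_l\|_l,\qquad\tilde\sigma_l=\sigma_l+Le^{-\sqrt R}b_lE.\tag{25}$$

We now compare $F$ with the increment of $\phi_l$. We have $\phi_{l+1}=\phi_l-hG_l$, where $G_l=\mathcal S_\gamma[(D\Phi_{l+1})^{-1}w_l\circ\Phi_l]$. Weighted divergences are preserved by a change of variables, so
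$$\mathcal S_\gamma[(D\Phi_l)^{-1}w_l\circ\Phi_l]=-\frac{\operatorname{div}(\gamma_lw_l)}{\gamma_l}\circ\Phi_l=F-\big((\hat g_l-u_l)\cdot w_l\big)\circ\Phi_l .$$
Also $\|(D\Phi_{l+1})^{-1}-(D\Phi_l)^{-1}\|_{C^1(\Omega)}\le Lhb_l$. By (14) and (17), $\big\||w_l|_1\circ\Phi_l\big\|\le L\Lambda\|w_l\|_l$. Hence
$$\|G_l\|\le L\Lambda\|w_l\|_l,\qquad\|F-G_l\|\le a_l\|w_l\|_l,\qquad a_l=\sup_\Omega|(\hat g_l-u_l)\circ\Phi_l|+L\Lambda hb_l .$$
By (21) and Lemma 4, $\sum_{l<n}ha_l^2\le3$.

Combining these bounds with (25) and Young's inequality gives
$$\begin{aligned}\|\phi_{l+1}\|^2-\|\phi_l\|^2&=-2h\langle\phi_l,G_l\rangle+h^2\|G_l\|^2\\&\le-h(2-2\theta-L\Lambda^2h)\|w_l\|_l^2+2h(\tilde\sigma_l+a_l\|\phi_l\|)\|w_l\|_l\\&\le-h\|w_l\|_l^2+Ch\tilde\sigma_l^2+Cha_l^2\|\phi_l\|^2 .\end{aligned}$$
Since $\phi_0=0$, the discrete Grönwall inequality yields
$$E^2\le C\sum_{l<n}h\tilde\sigma_l^2\le C\sum_{l<n}h\sigma_l^2+Le^{-2\sqrt R}E^2 .$$
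The last term is at most $E^2/2$. ∎

**Lemma 7.** *Inequality (12) holds at every good configuration.*

**Proof.** By Assumption 4, $u_l$ is a $C^3$ function of $\underline y$ with values in $\mathcal H$, and $\Phi_l(y)$ is jointly $C^3$ in $(y,\underline y)$. Move $y^1$ at unit speed in a direction $\mathbf n$. Dots denote derivatives under this motion, with the spatial argument held fixed.

*First derivative.* We have $\dot\Phi_l=D\Phi_l\,Z_l[\dot u]$ and
$$\dot F_l[f]=-(\dot u_l\cdot f)\circ\Phi_l+Z_l[\dot u]\cdot\nabla F_l[f].$$
Differentiating (10) shows that, for $w=\dot u$, the expression inside the absolute value in (24) equals $N^{-1}\partial_{\mathbf n}F_l[f](y^1)$. Since $N^{-1}\le\nu^\varepsilon\lambda$, we may take $\sigma_l=L\nu^\varepsilon\sqrt\lambda\,b_l$. Put
$$c_l=b_l+\nu^{-\varepsilon}\lambda^{-1/2}\|\dot u_l\|_l .$$
Lemma 6 gives $\sum_{l<n}hc_l^2\le L$. By (17), on $\Omega$,
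$$|\dot u_l|_2\circ\Phi_l\le C\nu^\varepsilon c_l\Gamma,\qquad|\dot\Phi_l|_1\le L\nu^\varepsilon\Gamma.\tag{26}$$

*Second derivative.* Differentiating the recursion for $\Phi_l$ twice gives $\ddot\Phi_l=D\Phi_l\,Z_l[\ddot u]+Y_l$, where
$$Y_l=-D\Phi_l\sum_{j<l}h\,(D\Phi_{j+1})^{-1}\Big(2\nabla\dot u_j(\Phi_j)\,\dot\Phi_j+D^2u_j(\Phi_j)[\dot\Phi_j,\dot\Phi_j]\Big).$$
By (26), $|Y_l|\le L\nu^{2\varepsilon}\Gamma^2$. With $q=\mathcal Sf-u_l\cdot f$,
$$\ddot F_l[f]=-(\ddot u_l\cdot f)\circ\Phi_l+Z_l[\ddot u]\cdot\nabla F_l[f]+\mathcal R,$$
$$\mathcal R=\nabla q(\Phi_l)\cdot Y_l+D^2q(\Phi_l)[\dot\Phi_l,\dot\Phi_l]-2\nabla(\dot u_l\cdot f)(\Phi_l)\cdot\dot\Phi_l .$$
Hence $|\mathcal R|\le L\nu^{2\varepsilon}c_l\Gamma^2\|f\|_{\mathcal H}$. Differentiating (10) twice shows that, for $w=\ddot u$, the expression in (24) equals
$$\int\mathcal R\,d\zeta+\frac1N\big(2\partial_{\mathbf n}\dot F_l[f]+\partial_{\mathbf n}^2F_l[f]\big)(y^1).$$
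By (14) and (26), its absolute value is at most
$$Lc_l\big(\nu^{2\varepsilon}\Lambda^2\lambda+\nu^\varepsilon\lambda\big)\|f\|_{\mathcal H}\le L\nu^\varepsilon\sqrt\lambda\,c_l\|f\|_l .$$
Lemma 6 gives $\sum_{l<n}h\|\ddot u_l\|_l^2\le L\nu^{2\varepsilon}\lambda$. Then (17) gives $|\ddot\Phi_n|\le L\nu^\varepsilon\Gamma$ on $\Omega$.

The first two derivatives of $X_n^1=\Phi_n(y^1)$ under the motion are
$$(\partial_{\mathbf n}\Phi_n+\dot\Phi_n)(y^1)\qquad\text{and}\qquad(\partial_{\mathbf n}^2\Phi_n+2\partial_{\mathbf n}\dot\Phi_n+\ddot\Phi_n)(y^1).$$
Every dotted term is at most $L\nu^\varepsilon\Gamma(y^1)$. Since $\mathbf n$ is arbitrary, polarization gives (12). ∎
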